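# Robust Policy Gradient Needs $\epsilon^{-4}$ Iterations for Any Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

The double-loop robust policy gradient method (DRPG) finds an $\epsilon$-stationary policy of a robust Markov decision process (RMDP) in $\mathcal O(\epsilon^{-4})$ iterations. This paper proves that the exponent cannot be improved. We construct RMDPs with a fixed number of states, two actions, and a convex ambiguity set on which DRPG needs $\Omega(\epsilon^{-4})$ iterations. The bound holds with an exact inner loop and for all step sizes, including unbounded ones chosen with full knowledge of the problem. We also construct a single RMDP that forces $\Omega(\epsilon^{-4}/\log^2(1/\epsilon))$ iterations for all small $\epsilon$. Known oracle lower bounds of order $\epsilon^{-4}$ for weakly convex optimization require the dimension to grow with $1/\epsilon$. Our bounds hold in a fixed dimension on a bounded domain.

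## 1. Introduction

An RMDP evaluates each policy under the worst transition kernel in an ambiguity set. Dynamic programming applies when this set is rectangular, while general sets lead to NP-hard problems (Wiesemann et al., 2013). Policy gradient methods are attractive for general sets because they only need a routine that returns a worst-case kernel.

Wang, Ho, and Petrik (2023) proposed DRPG, which alternates between this routine and a projected gradient step. Their analysis first shows that $\mathcal O(\epsilon^{-4})$ iterations produce an $\epsilon$-stationary policy. It then uses gradient dominance to deduce global optimality. Kitamura et al. (2026) showed that gradient dominance fails for general ambiguity sets. The stationarity bound remains valid for every compact set, and we ask how far it can be improved.

There are reasons to expect an improvement. The exponent 4 comes from an analysis that also covers noisy gradients (Davis & Drusvyatskiy, 2019), whereas DRPG uses exact ones. For an RMDP of fixed size, other methods need only $\mathcal O(\epsilon^{-2}\log(1/\epsilon))$ calls to the same routine (Section 3.2). Moreover, occasional long steps accelerate gradient descent on smooth convex problems (Altschuler & Parrilo, 2023).

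Our first contribution is to show that no choice of step sizes improves the exponent, even when the size of the RMDP is fixed. On our instances, a successful run must contain $\Omega(\epsilon^{-4})$ steps of size $\mathcal O(\epsilon^2)$. In the worst case over inner solvers, these steps must also use tolerance $\mathcal O(\epsilon^2)$. All three orders match the upper bound.

Our second contribution is a single RMDP that is hard at every accuracy, up to a factor $\log^2(1/\epsilon)$. The exponent therefore cannot be lowered even if the constant in the bound depends arbitrarily on the instance.

The closest lower bound is due to Li and Pan (2026), who prove that deterministic first-order methods need $\Omega(\epsilon^{-4})$ queries on Lipschitz weakly convex functions. Liu (2026) treats randomized parallel methods. These results cover more algorithms than ours, but their dimension must grow with $1/\epsilon$. Since the guarantee for DRPG depends polynomially on the problem size, they do not determine its exponent. In low dimension, Cartis et al. (2010) show that steepest descent can take nearly $\epsilon^{-2}$ steps on a smooth function with an unbounded domain, and Ríos-Zertuche (2020) constructs pathological subgradient trajectories. To our knowledge, ours is the first $\Omega(\epsilon^{-4})$ bound for the deterministic projected subgradient method on weakly convex functions in a fixed dimension.

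Our construction borrows several classical ideas. Vavasis (1993) uses long paths in a bounded domain to prove lower bounds. Whitney (1935) shows that a function can vary along a fractal curve of critical points. Our curve is a smoothed version of the snowflake embedding of Assouad (1983). Repeating an uncertain parameter in consecutive transitions follows the spirit of the hardness proofs of Wiesemann et al. (2013). The new ingredients are mechanisms that cancel the progress of medium and long steps, and their realization in an RMDP.

Section 2 fixes the setting, Section 3 states the lower bounds, and Section 4 builds the instances. The proofs are in the appendix.

**Notation:** The norm $\|\cdot\|$ is Euclidean. We write $\|F\|_{1,1}$ for the largest of $\sup|F|$, $\sup\|\nabla F\|$, and the Lipschitz constant of $\nabla F$. The positive constants $c,C$ may change between occurrences and depend at most on the discount factor. We fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

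## 2. Notations and Settings

Consider an RMDP with $S$ states, $A$ actions, costs in $[0,1]$, discount factor $\gamma\in(0,1)$, initial distribution $\rho$, and a compact ambiguity set $\mathcal P$. Let $\Pi=(\Delta^A)^S$ be the set of stationary policies, and let $J(\pi,p)$ be the expected discounted cost of $\pi$ under the kernel $p$. The robust objective is
$$\Phi(\pi)=\max_{p\in\mathcal P}J(\pi,p).$$
Given step sizes $\alpha_t\ge0$ and tolerances $\epsilon_t\ge0$, DRPG finds $p_t\in\mathcal P$ and updates the policy according to
$$J(\pi_t,p_t)\ge\Phi(\pi_t)-\epsilon_t,\qquad \pi_{t+1}=\operatorname{Proj}_\Pi\big(\pi_t-\alpha_t\nabla_\pi J(\pi_t,p_t)\big).$$
It outputs one of its iterates.

Put $L=\sqrt A/(1-\gamma)^2$ and $\ell=2\gamma A/(1-\gamma)^3$. The function $\Phi$ is $L$-Lipschitz and $\ell$-weakly convex (Wang et al., 2023, Lemma 3.1). Its Moreau envelope
$$\Phi_{1/2\ell}(\pi)=\min_{\pi'\in\Pi}\big\{\Phi(\pi')+\ell\|\pi'-\pi\|^2\big\}$$
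has gradient $2\ell(\pi-\hat\pi)$, where $\hat\pi$ is the unique minimizer.

**Definition 2.1.** A policy $\pi$ is an *$\epsilon$-first-order stationary point* ($\epsilon$-FOSP) if $\|\nabla\Phi_{1/2\ell}(\pi)\|\le\epsilon$.

**Proposition 2.2** (Wang et al., 2023, first part of the proof of Theorem 3.3). *For every compact $\mathcal P$, each DRPG step satisfies*
$$\Phi_{1/2\ell}(\pi_{t+1})\le\Phi_{1/2\ell}(\pi_t)-\frac{\alpha_t}{2}\|\nabla\Phi_{1/2\ell}(\pi_t)\|^2+2\ell\alpha_t\epsilon_t+\ell L^2\alpha_t^2 .$$

Take $\alpha_t=\epsilon^2/(8\ell L^2)$ and $\epsilon_t\le\epsilon^2/(16\ell)$. Until an $\epsilon$-FOSP is reached, each step lowers the envelope by at least $\epsilon^4/(32\ell L^2)$. On $\Pi$ the envelope takes values in $[0,1/(1-\gamma)]$, so $\mathcal O(\epsilon^{-4})$ iterations suffice.

## 3. Bounding the Outer Loop

### 3.1 Lower Bounds

Fix any $\gamma\in(0,1)$. All RMDPs in this subsection have $182$ states, two actions, uniform $\rho$, costs in $\{0,1\}$, and a compact convex ambiguity set. DRPG starts from the uniform policy. Unless stated otherwise, the inner problem is solved exactly, with arbitrary tie-breaking. The step sizes are arbitrary and may be chosen after the instance.

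**Theorem 3.1** (Iteration complexity of DRPG). *There are $c,C,\bar\epsilon>0$, depending only on $\gamma$, such that the following hold.*

*(a) For every $0<\epsilon\le\bar\epsilon$, there is an RMDP on which $\pi_T$ can be an $\epsilon$-FOSP only if*
$$\sum_{t<T}\alpha_t\,\mathbf 1\{\alpha_t\le C\epsilon^2\}\ \ge\ c\,\epsilon^{-2}.\tag{1}$$
*In particular, $T\ge(c/C)\,\epsilon^{-4}$.*

*(b) There is a single RMDP on which, for every $0<\epsilon\le\bar\epsilon$, the policy $\pi_T$ can be an $\epsilon$-FOSP only if*
$$T\ge\frac{c\,\epsilon^{-4}}{\log^2(1/\epsilon)}.$$

*(c) On the RMDP in (a), for any tolerances, there is an inner solver that meets them and for which (1) is necessary with the indicator $\mathbf 1\{\max(\alpha_t,\epsilon_t)\le C\epsilon^2\}$.*

The theorem covers fixed schedules, line searches, Polyak steps, and the best sequence in hindsight. All three parts follow from one result, in which a sequence prescribes the slope of the objective along the way to a stationary point.

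**Definition 3.2.** A *profile* is a sequence $(r_k)_{k\ge1}$ with $r_1=1$, $\frac34\le r_{k+1}/r_k\le1$, and $\sum_k r_k^2\le7$.

**Theorem 3.3.** *There are $c,C>0$, depending only on $\gamma$, such that every profile has an RMDP with the following property. If $N\ge3$ and $\pi_T$ is a $(c\,r_N)$-FOSP, then there are disjoint sets $\mathcal T_3,\dots,\mathcal T_N\subseteq\{0,\dots,T-1\}$ with*
$$\sum_{t\in\mathcal T_k}\alpha_t\ge c,\qquad \alpha_t\le Cr_k^2\quad\text{for all }t\in\mathcal T_k .$$
*For any tolerances, there is an inner solver that meets them and for which the same conclusion holds with, in addition, $\epsilon_t\le Cr_k^2$ for all $t\in\mathcal T_k$.*

### 3.2 Sharpness

Parts (a) and (c) match Proposition 2.2 up to constants. Some loss in part (b) is unavoidable. Fix an RMDP and $\delta>0$. In finitely many steps, DRPG can bring the envelope within $\delta$ of its infimum over all reachable policies. By Proposition 2.2, at most $32\ell L^2\delta\,\epsilon^{-4}$ further steps then reach an $\epsilon$-FOSP. Thus the best step sizes need $o(\epsilon^{-4})$ iterations on each fixed instance.

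Theorem 3.1 also cannot follow from an oracle argument. Suppose that $\pi$ is not an $\epsilon$-FOSP. Solving the convex problem that defines $\hat\pi$ to accuracy $\epsilon^2/(16\ell)$ lowers $\Phi$ by at least $\epsilon^2/(16\ell)$. In a fixed dimension, a cutting-plane method does so with $\mathcal O(\log(1/\epsilon))$ exact inner solves. Hence $\mathcal O(\epsilon^{-2}\log(1/\epsilon))$ solves suffice, and DRPG is slower by a nearly quadratic factor under every tuning.

## 4. Constructing the Hard Instances

The instance has three parts.

1. A winding **valley** of slope about $\epsilon$ and length about $1/\epsilon$ requires a total step size of order $\epsilon^{-2}$.
2. A **gorge** has a floor of width about $\epsilon^2$. A larger step moves the iterate from the floor onto a wall, and ribs on the wall cancel its progress.
3. A **reset** returns the iterate to the start after any step long enough to leave the valley.

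### 4.1 Embedding a Landscape in an RMDP

Let the actions be $\pm1$, and take $m\ge2$ pairs of states indexed by $i=0,\dots,m-1$. Actions will have no effect in the remaining states. Let $u_i,v_i$ be the mean actions in the two states of pair $i$, and set
$$x_i=\frac{u_i+v_i}2,\qquad y_i=\frac{u_i-v_i}2 .$$
This identifies the relevant policy coordinates isometrically with the set $\{(x,y):|x_i|+|y_i|\le1\text{ for all }i\}$. The uniform policy is the origin.

Put $\kappa=\gamma/40$, $b_0=13$, and $b_i=1$ for $i\ge1$. Let $F_0,F_1:[-1,1]^m\to\mathbb R$ satisfy $\|F_e\|_{1,1}\le\kappa$. For $e\in\{0,1\}$, $\sigma\in\{\pm1\}^m$, and $\bar x\in[-1,1]^m$, define
$$\psi_{e,\sigma,\bar x}(x,y)=\sum_i b_i\sigma_iy_i+e\sigma_1y_1+\kappa\|y\|^2+F_e(\bar x)+\langle\nabla F_e(\bar x),x-\bar x\rangle-\kappa\|x-\bar x\|^2 .$$

**Lemma 4.1** (Embedding). *Let $S=10m+2$ and $\zeta=\gamma/(64S(1-\gamma))$. There is an RMDP with $S$ states, two actions, uniform $\rho$, costs in $\{0,1\}$, and a compact convex ambiguity set with the following properties. For some constant $J_0$, the set contains kernels $p_{e,\sigma,\bar x}$ with cost $J_0+\zeta\psi_{e,\sigma,\bar x}$. Moreover, $\Phi=J_0+\zeta f$, where*
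$$f(x,y)=\sum_i b_i|y_i|+\kappa\|y\|^2+\max\{F_0(x),\,F_1(x)+|y_1|\}.\tag{2}$$
*Every worst-case kernel at $(x,y)$ is some $p_{e,\sigma,x}$ in which $\sigma_iy_i=|y_i|$ for all $i$ and $e$ attains the maximum in (2).*

Call $p_{e,\sigma,x}$ *aligned* at $(x,y)$ if $\sigma_iy_i=|y_i|$ for all $i$. A step that uses an aligned kernel is a *floor step* if $e=0$ and a *wall step* if $e=1$.

**Lemma 4.2** (One step). *Consider a floor or wall step of size $\alpha$ from $(x,y)$ to $(x^+,y^+)$. Put $\eta=\zeta\alpha$ and $x'=x-\eta\nabla F_e(x)$.*

*(i) The number $x_0^+$ lies between $0$ and $x_0'$. If $\eta>1/6$, then $x_0^+=0$.*

*(ii) If $\eta\le1/6$ and $|x_i|\le1/2$ for all $i\ge1$, then $x_i^+=x_i'$ for all $i\ge1$, and*
$$|y_1^+|-|y_1|\ge\max\{-3\eta,\ \eta-2|y_1|\}.$$

### 4.2 A Long Valley in a Bounded Domain

The constants in the rest of this section are absolute. In particular, they do not depend on the profile.

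Interpolate the profile by setting $r(\tau)=1$ for $\tau\le1$ and $r(k+h)=r_k+(r_{k+1}-r_k)\chi(h)$ for $h\in[0,1]$. Then $r$ is smooth and nonincreasing, $r(\tau+1)\ge r(\tau)/2$, and its first three derivatives are $\mathcal O(r)$. Define $\Lambda(\tau)=\int_0^\tau r^2$, so that $\Lambda\le8$. Let $\mathbf e_0,\dots,\mathbf e_7$ be the standard basis of $\mathbb C^8$, and define a curve in $\mathbb R\times\mathbb C^8=\mathbb R^{17}$ by
$$\Gamma(\tau)=\Big(\Lambda(\tau),\ \sum_{j\ge0}2^{-j}\,\chi\big(2-2^{j+1}r(\tau)\big)\exp\big(\mathrm i\,4^j\Lambda(\tau)\big)\,\mathbf e_{j\bmod 8}\Big).$$
Term $j$ vanishes when $2^jr\ge1$, and its cutoff equals one when $2^jr\le1/2$. In particular, $\Gamma(\tau)=(\tau,0)$ for $\tau\le1$.

**Lemma 4.3** (Separation). *The first three derivatives of $\Gamma$ are $\mathcal O(r)$. For $\tau_1<\tau_2$,*
$$\|\Gamma(\tau_2)-\Gamma(\tau_1)\|\ge\tfrac1{40}\,r(\tau_1)\min\{1,\tau_2-\tau_1\},\tag{3}$$
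$$\Lambda(\tau_2)-\Lambda(\tau_1)\le r(\tau_1)^2+400\,\|\Gamma(\tau_2)-\Gamma(\tau_1)\|^2.\tag{4}$$

For $\theta>0$, consider the tubes
$$\mathcal U=\{\Gamma(\tau)+n:\ \tau>-3,\ n\perp\Gamma'(\tau),\ \|n\|<3\theta r(\tau)\},$$
$$\mathcal U_j=\{\Gamma(\tau)+n:\ \tau\ge-j,\ n\perp\Gamma'(\tau),\ \|n\|\le j\theta r(\tau)\},\qquad j=1,2 .$$

**Lemma 4.4** (Tube coordinates). *There are $\theta\in(0,1/4]$ and $c_0,C_0>0$ such that the following hold.*

*(i) The set $\mathcal U$ is open. Each $\xi\in\mathcal U$ has unique coordinates $\tau(\xi),n(\xi)$, and these are smooth. With $r=r(\tau(\xi))$,*
$$\nabla\|n\|^2=2n,\quad\langle\nabla\tau,n\rangle=0,\quad c_0\le r^2\|\nabla\tau\|^2\le C_0,\quad\nabla^2\tau=\mathcal O(r^{-2}),\quad\nabla^2\|n\|^2=\mathcal O(1).$$

*(ii) The ball of radius $c\,r(\tau(\xi))$ around $\xi$ lies in $\mathcal U_2$ if $\xi\in\mathcal U_1$, and in $\mathcal U$ if $\xi\in\mathcal U_2$. On this ball, $|\tau-\tau(\xi)|\le1/2$.*

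*(iii) There are functions $\bar\Lambda,W$ on $\mathbb R^{17}$ with $\|\bar\Lambda\|_{1,1},\|W\|_{1,1}\le C$ whose values and gradients on $\mathcal U_2$ equal those of $\Lambda(\tau(\xi))$ and $\|n(\xi)\|^2$, respectively.*

Every coordinate of a point in $\mathcal U$ has absolute value at most $9$. The ball $\{\|\xi\|\le\theta\}$ lies in $\mathcal U_1$, and on it $\tau$ is the first coordinate.

### 4.3 Ribs and Reset

Set $C_1=1+16C_0$ and $M=7C_1/c_0$. Define the ribs on $\mathcal U$ by
$$B(\tau)=Mr(\tau)^2(\sin2\pi\tau-2)\,\chi(\tau-1),\qquad R(\xi)=B(\tau)\,\chi\Big(\frac43-\frac{\|n\|^2}{3\theta^2r(\tau)^2}\Big),$$
and let $R=0$ elsewhere. Thus $R\le0$ everywhere. On $\mathcal U_1$, we have $|R|\le3Mr^2$ and $\nabla R=B'(\tau)\nabla\tau$.

For a constant $K\ge1$, let
$$h_1=-\bar\Lambda+KW,\qquad h_2=\bar\Lambda^2+KW,\qquad h_3=\|\xi\|^2 .$$
Descent on $h_1$ moves forward along the valley. Descent on $h_2$ moves along it toward the origin, and descent on $h_3$ moves straight to the origin.

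A switch variable $q$ selects among these functions through the weights
$$w_1=1-\chi(q-1),\qquad w_3=\chi(q-3),\qquad w_2=1-w_1-w_3.$$
Fix a smooth function $g\ge0$ that vanishes for $q\le1$, is nondecreasing on $[1,2]$, and has $g'\le-1$ on $[5/2,4]$. Put $\beta(\xi)=\chi(4\|\xi\|/\theta-1)$. On $\mathcal Q=[-15,25]\times[-20,20]^{17}$, define
$$H_0(q,\xi)=\sum_{i=1}^3w_i(q)h_i(\xi)+M_1q^2+M_2\,g(q)\beta(\xi),\qquad H_1(q,\xi)=H_0(q,\xi)+R(\xi).$$

A long step will set $q=5$. The last term of $H_0$ then keeps $q\ge3$ until $\xi$ has returned near the origin. This term also creates a ridge in $q$, which a carefully chosen step could hit. The function $h_2$ tilts that ridge, so hitting it does not produce a stationary point.

The next two lemmas hold for suitable absolute constants $K,M_1,M_2,\lambda_0$.

**Lemma 4.5** (Slope). *We have $\|H_e\|_{1,1}\le C$ on $\mathcal Q$. At $(q,\xi)\in\mathcal Q$, some unit direction that is feasible in $\mathcal Q$ decreases $H_0$ at rate at least $c$ if $q\ge5/2$, and at rate at least $c\,r(\tau(\xi))$ if $\xi\in\mathcal U_2$.*

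**Lemma 4.6** (Short steps). *Let $(q,\xi)\in\mathcal Q$, $0\le\lambda\le\lambda_0$, and $(q',\xi')=(q,\xi)-\lambda\nabla H_e(q,\xi)$.*

*(i) If $\|\xi\|\le\theta/2$, then $\|\xi'\|\le\theta$. If $\|\xi\|>\theta/2$ and $q\ge3$, then $q'\ge3$.*

*(ii) If $q<3$ and $\xi\in\mathcal U_1$, then $\xi'\in\mathcal U_1$ and $|\tau(\xi')-\tau(\xi)|\le1/24$.*

*(iii) If, in addition to the hypotheses of (ii), $|\tau(\xi)-k|\le1/6$ for an integer $k\ge3$, then*
$$\tau(\xi')-\tau(\xi)\le\begin{cases}C_1\lambda,&e=0,\\-6C_1\lambda,&e=1.\end{cases}$$

## 5. Conclusion

For general ambiguity sets, the worst-case stationarity complexity of DRPG is $\Theta(\epsilon^{-4})$, even at a fixed problem size and with optimal step sizes. A better exponent requires a different update or additional assumptions. Our ambiguity sets are convex but not rectangular, so the results make no claim about rectangular or gradient-dominated RMDPs. We have not optimized the number of states, and the smallest size at which the exponent 4 occurs remains open.

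## A. Technical Lemmas and Definitions

We use Whitney's extension theorem in the following form (Stein, 1970, Chapter VI, Theorem 4). The set need not be closed, since the data extend continuously to its closure.

**Lemma A.1.** *Let $E\subseteq\mathbb R^d$. Suppose that $\varphi:E\to\mathbb R$ and $G:E\to\mathbb R^d$ are bounded by $D$ and satisfy, for all $\xi,\xi'\in E$,*
$$|\varphi(\xi')-\varphi(\xi)-\langle G(\xi),\xi'-\xi\rangle|\le D\|\xi'-\xi\|^2,\qquad\|G(\xi')-G(\xi)\|\le D\|\xi'-\xi\|.$$
*Then $\varphi$ has an extension $\bar\varphi$ to $\mathbb R^d$ with $\nabla\bar\varphi=G$ on $E$ and $\|\bar\varphi\|_{1,1}\le C_dD$, where $C_d$ depends only on $d$.*

## B. Proofs of Section 3

**Proof of Theorem 3.3.** Take $m=18$, so that $S=182$. Identify $x\in[-1,1]^{18}$ with the point of $\mathcal Q$ given by
$$q=5+20x_0,\qquad\xi=20(x_1,\dots,x_{17}).$$
Apply Lemma 4.1 to $F_e(x)=\nu H_e(q,\xi)$. Here $\nu>0$ depends only on $\gamma$ and is small enough that
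$$\|F_e\|_{1,1}\le\kappa,\qquad400\nu\le\lambda_0,\qquad\mu:=800\nu C_1\le\tfrac1{24}.$$
The map $x\mapsto x'$ of Lemma 4.2 is then the step of Lemma 4.6 with $\lambda=400\nu\eta$. In particular, $C_1\lambda=\mu\eta/2$.

For the last assertion of the theorem, use the following solver. It returns an aligned wall kernel if that kernel meets the tolerance. Otherwise it returns an aligned floor kernel, which is then exactly worst-case. Under this solver, and under any exact solver, every step is a floor or wall step, and a floor step requires
$$|y_1|\le F_0(x)-F_1(x)=\nu|R(\xi)|.\tag{5}$$
Under the solver just described, a floor step also requires $\epsilon_t\le\zeta\nu|R(\xi)|$.

*Step 1: Every iterate has $q\ge3$ or $\xi\in\mathcal U_1$.* Initially $q=5$. A step with $\eta>1/6$ gives $q^+=5$ by Lemma 4.2(i). Now let $\eta\le1/6$. Then $q^+$ lies between $5$ and $q'$. Moreover, $\xi^+=\xi'$ whenever $\xi\in\mathcal U_1$, because then $|x_i|\le9/20$ for $i\ge1$. Lemma 4.6 gives two cases.

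- If $q\ge3$, then $q^+\ge3$ or $\|\xi^+\|\le\theta$.
- If $q<3$ and $\xi\in\mathcal U_1$, then $\xi^+\in\mathcal U_1$.

This proves the claim. We can therefore define, at every iterate,
$$V=\begin{cases}0,&q\ge3,\\\tau(\xi)-\mu|y_1|,&q<3.\end{cases}$$
A step that starts or ends with $q\ge3$ has $V^+\le\theta$. Every other step has $\eta\le1/6$ and $V^+-V\le\frac1{24}+\mu\le\frac1{12}$.

*Step 2: A $(c\,r_N)$-FOSP has $V>N+1$.* Suppose that an iterate $\pi$ with $V\le N+1$ is an $\epsilon$-FOSP, where $\epsilon=c\,r_N$. Then $\|\hat\pi-\pi\|\le\epsilon/(2\ell)$. By the minimality of $\hat\pi$, no feasible unit direction at $\hat\pi$ decreases $\Phi$ at a rate greater than $2\ell\|\hat\pi-\pi\|\le\epsilon$.

The iterate has either $q\ge3$, or $\xi\in\mathcal U_1$ with $\tau(\xi)\le N+2$. Note that $r(N+3)\ge r_N/8$. For small $c$, Lemma 4.4(ii) therefore shows that $\hat\pi$ has either $\hat q\ge5/2$, or $\hat\xi\in\mathcal U_2$ with $\tau(\hat\xi)\le N+3$.

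If some $\hat y_i\ne0$, then moving $y_i$ toward zero is feasible and decreases $\Phi$ at rate at least $\zeta$, by (2). If $\hat y=0$, we use $f(x,0)=F_0(x)$, which holds because $R\le0$. Lemma 4.5 then gives a feasible direction that decreases $\Phi$ at rate at least a fixed multiple of $r_N$. Both cases are contradictions when $c$ is small.

*Step 3: Only small steps cross a rib.* Let $\pi_T$ be a $(c\,r_N)$-FOSP. For $3\le k\le N$, let $\mathcal T_k$ consist of the $t<T$ for which $V_t<V_{t+1}$ and the interval $(V_t,V_{t+1})$ meets $[k,k+\frac1{12}]$. Since $V_0=0$ and $V_T>N+1$,
$$\sum_{t\in\mathcal T_k}(V_{t+1}-V_t)\ge\tfrac1{12}.\tag{6}$$

By Step 1, each step in $\mathcal T_k$ has $q,q^+<3$, $\eta\le1/6$, and $|V-k|\le1/12$. Hence $|\tau(\xi)-k|\le1/6$, which also shows that the sets $\mathcal T_k$ are disjoint.

If such a step were a wall step, Lemmas 4.2(ii) and 4.6(iii) would give
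$$V^+-V\le-6C_1\lambda+3\mu\eta=0.$$
It is therefore a floor step, and the same lemmas give
$$0<V^+-V\le\frac{\mu\eta}2-\mu\max\{-3\eta,\ \eta-2|y_1|\}.$$
It follows that $V^+-V\le4\mu\eta\le\eta/6$ and that $\eta<4|y_1|$.

The first inequality and (6) give $\sum_{t\in\mathcal T_k}\zeta\alpha_t\ge1/2$. For the second, note that $|R(\xi)|\le3Mr_{k-1}^2\le6Mr_k^2$, so (5) yields $\zeta\alpha_t\le24\nu Mr_k^2$. Under the inexact solver, we also obtain $\epsilon_t\le6\zeta\nu Mr_k^2$. ∎

**Proof of Theorem 3.1.** Let $c$ be the constant in Theorem 3.3.

For (a) and (c), let $\varrho=(3/4)^j$ be the smallest such power with $c\varrho\ge\epsilon$. For small $\epsilon$, we have $j\ge2$ and $\varrho<4\epsilon/(3c)$. Let the profile decrease by factors of $3/4$ until $r_{j+1}=\varrho$, remain constant until $N=j+1+\lceil\varrho^{-2}\rceil$, and then decrease by factors of $3/4$ again. Its squares sum to at most $16/7+2<7$. An $\epsilon$-FOSP is a $(c\,r_N)$-FOSP. Summing the conclusion of Theorem 3.3 over $j+1\le k\le N$ proves both parts.

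For (b), take
$$r_k=\frac{2\log4}{\sqrt{k+3}\,\log(k+3)} .$$
The smallest ratio of consecutive terms is $r_2/r_1>0.77$, and $\sum_kr_k^2\le1+4\log4<7$. Let $N$ be the largest index with $c\,r_N\ge\epsilon$. Then $r_N=\Theta(\epsilon)$ and $N=\Theta(\epsilon^{-2}/\log^2(1/\epsilon))$. Theorem 3.3 gives
$$T\ge\sum_{k=3}^N|\mathcal T_k|\ge\frac cC\sum_{k=3}^Nr_k^{-2}=\Omega(Nr_N^{-2}),$$
which is the claimed bound. ∎

## C. Proofs of Section 4

**Proof of Lemma 4.1.** We first realize the functions $\psi$ and then make the ambiguity set convex.

*Realization.* Fix $(e,\sigma,\bar x)$, and put $d_i=\partial_iF_e(\bar x)$ and $b_i'=b_i+e\mathbf 1\{i=1\}$. We have the identity
$$(x_i-\bar x_i)^2-y_i^2=(u_i-\bar x_i)(v_i-\bar x_i).$$
Hence $\psi_{e,\sigma,\bar x}$ is a sum over the pairs of terms $a_0+a_1u_i+a_2v_i(1+\vartheta u_i)$, where
$$a_0=\frac{F_e(\bar x)}m-d_i\bar x_i-\kappa\bar x_i^2,\quad a_1=\frac{d_i+\sigma_ib_i'}2+\kappa\bar x_i,\quad a_2=\frac{d_i-\sigma_ib_i'}2+\kappa\bar x_i,\quad\vartheta=-\frac\kappa{a_2}.$$
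These coefficients satisfy $|a_0|\le1$, $|a_1|\le7$, $\frac14\le|a_2|\le7$, and $|\vartheta|\le\gamma/10$.

Add two absorbing states, *good* and *bad*. The cost is one in the bad state and zero elsewhere. All unspecified transition probability goes to the good state. With $\omega=1+\gamma/4$, the transitions in pair $i$ under action $a\in\{\pm1\}$ are
$$\begin{aligned}
\text{first}\to\text{second}:&\quad P_1(a)=\tfrac14+\omega\vartheta a/\gamma,\\
\text{second}\to\text{bad}:&\quad P_2(a)=\tfrac12+a_2a/(64\omega),\\
\text{first}\to\text{bad}:&\quad P_3(a)=\tfrac14-\omega\vartheta a/2+(a_0+a_1a)/64 .
\end{aligned}$$
They are valid because $P_1\in[\frac18,\frac38]$, $P_2\in[\frac{25}{64},\frac{39}{64}]$, and $P_3\in[\frac1{16},\frac7{16}]$. The values of the two states sum to $\gamma/(1-\gamma)$ times
$$(1+\gamma P_1(u_i))P_2(v_i)+P_3(u_i)=\frac\omega2+\frac14+\frac{a_0+a_1u_i+a_2v_i(1+\vartheta u_i)}{64}.\tag{7}$$

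For each of the $4m$ probabilities $z$ of the form $P_1(\pm1)$ or $P_2(\pm1)$, add two auxiliary states in which actions have no effect. The first moves to the second with probability $z$ and to the bad state with probability $1-z-\gamma z^2$. The latter is nonnegative because $z\le39/64$. The second moves to the bad state with probability $z$. The values of these two states sum to the constant $\gamma/(1-\gamma)$.

This defines $p_{e,\sigma,\bar x}$ on $10m+2$ states, with cost $J_0+\zeta\psi_{e,\sigma,\bar x}$. The kernels depend continuously on $\bar x$, so they form a compact set $\mathcal P^0$. Since $\nabla F_e$ is $\kappa$-Lipschitz,
$$F_e(\bar x)+\langle\nabla F_e(\bar x),x-\bar x\rangle-\kappa\|x-\bar x\|^2\le F_e(x)-\tfrac\kappa2\|x-\bar x\|^2 .$$
The maximum over $\bar x$ is therefore attained only at $\bar x=x$. This proves (2) and the description of the worst-case kernels for $\mathcal P^0$.

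*Convexity.* Let $\mathcal P=\operatorname{conv}\mathcal P^0$, which is compact. Write $\bar p\in\mathcal P$ as the mean of a finitely supported random kernel $p\in\mathcal P^0$. The only nonlinear terms in the cost are the products $P_1P_2$ on the left of (7) and the squares $z^2$ from the auxiliary states. Therefore
$$J(\pi,\bar p)-\mathbb EJ(\pi,p)=-\frac{\gamma^2}{S(1-\gamma)}\Big[\sum_i\operatorname{Cov}\big(P_1(u_i),P_2(v_i)\big)+\sum_z\operatorname{Var}z\Big].$$
Each covariance is at least $-\frac12(\operatorname{Var}P_1(u_i)+\operatorname{Var}P_2(v_i))$. By convexity of the variance, the bracket is at least $\frac12\sum_z\operatorname{Var}z$. Thus $\Phi$ is unchanged.

If $\bar p$ is worst-case, then all kernels in the mixture are worst-case and all these variances vanish. The kernels then share $\bar x=x$ and every coefficient $a_2$. Since $|d_i|\le\kappa$, these data determine the integers $\sigma_ib_i'$, and hence $\sigma$ and $e$. The mixture therefore consists of a single kernel. ∎

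**Proof of Lemma 4.2.** Projection onto $\Pi$ ignores gradient components normal to its affine hull. The update is thus a projected gradient step of size $\eta$ on $\psi_{e,\sigma,x}$, and it separates across the pairs. Before projection,
$$|x_i'-x_i|\le\kappa\eta,\qquad|y_i'|=\big||y_i|-\eta s_i\big|,\qquad s_i=b_i+e\mathbf 1\{i=1\}+2\kappa|y_i|.$$

Projection onto $\{|x_i|+|y_i|\le1\}$ soft-thresholds both coordinates, so $x_i^+$ lies between $0$ and $x_i'$. It gives $x_i^+=0$ when $|y_i'|-|x_i'|\ge1$. For $\eta>1/6$, we have $|y_0'|-|x_0'|\ge(13-\kappa)\eta-1\ge1$. This proves (i).

For (ii), let $i\ge1$, so that $1\le s_i\le3-\kappa$. If $\eta s_i\le|y_i|$, then $|x_i'|+|y_i'|\le|x_i|+|y_i|\le1$. Otherwise, $|x_i'|+|y_i'|\le\frac12+3\eta\le1$. The projection is inactive in both cases, and the formula for $|y_1'|$ gives the stated inequality. ∎

**Proof of Lemma 4.3.** Only terms with $2^jr\le1$ contribute to the derivatives. The first three derivatives of the phase $4^j\Lambda$ are $\mathcal O(4^jr^2)$. The same bound holds for the cutoff, whose derivatives are $\mathcal O(1)$ and vanish unless $2^jr\in[\frac12,1]$. Term $j$ thus has derivatives $\mathcal O(2^jr^2)$, and these sum to $\mathcal O(r)$. The derivatives of $\Lambda$ are $\mathcal O(r^2)$.

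Put $\bar r=r(\tau_1)$, $\delta=\Lambda(\tau_2)-\Lambda(\tau_1)$, and $\varrho=\max\{2\bar r,\sqrt\delta\}$. There are two cases.

- If $\tau_2-\tau_1\le1$, then $\bar r^2(\tau_2-\tau_1)/4\le\delta\le\bar r^2$ and $\varrho=2\bar r$.
- If $\tau_2-\tau_1>1$, then $\delta\ge\bar r^2/4$ and $\varrho\le4\sqrt\delta$.

In both cases, (3) and (4) follow from
$$\|\Gamma(\tau_2)-\Gamma(\tau_1)\|\ge\delta/(5\varrho).\tag{8}$$

If $\varrho>1$, the first coordinate proves (8). Otherwise, choose $j\ge0$ with $\varrho\le2^{-j}<2\varrho$, and consider the complex coordinate $j\bmod8$. The cutoffs of all terms up to $j$ equal one at both times. Since $4^j\delta\le1$, term $j$ changes by
$$2^{1-j}\sin(4^j\delta/2)\ge0.95\cdot2^j\delta.$$
The terms $j-8,j-16,\dots$ change by at most $2^j\delta/255$ in total.

Now consider the terms $j+8,j+16,\dots$. In the first case they vanish at both times, because $2^{j+8}r(\tau_2)\ge32$. In the second case $4^{-j}\le64\delta$, so they change by at most $2^{1-j}/255\le128\cdot2^j\delta/255$. The coordinate therefore changes by at least $(0.95-129/255)\,2^j\delta\ge\delta/(5\varrho)$. ∎

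**Proof of Lemma 4.4.** (i) By (3), $\|\Gamma'\|\ge r/40$. Suppose that $\xi$ has representations at $\tau_1<\tau_2$. Then $\|\Gamma(\tau_2)-\Gamma(\tau_1)\|\le6\theta r(\tau_1)$, so for small $\theta$ inequality (3) gives $\tau_2-\tau_1\le240\theta$. On $[\tau_1,\tau_2]$, we then have $\|\xi-\Gamma\|\le C\theta r$. For small $\theta$, it follows that
$$\frac{d}{d\tau}\langle\xi-\Gamma,\Gamma'\rangle=-\|\Gamma'\|^2+\langle\xi-\Gamma,\Gamma''\rangle\le-\tfrac12\|\Gamma'\|^2<0 .$$
This is impossible, because the inner product vanishes at both endpoints.

The same derivative bound holds at the representation of any $\xi\in\mathcal U$. The implicit function theorem shows that $\mathcal U$ is open and that the coordinates are smooth, with
$$\nabla\tau=\frac{\Gamma'}{\|\Gamma'\|^2-\langle n,\Gamma''\rangle},\qquad\frac{\partial n}{\partial\xi}=I-\Gamma'\,\nabla\tau^{\top}.$$
The identities in (i) follow from $n\perp\Gamma'$. The denominator is $\Theta(r^2)$ and has gradient $\mathcal O(r)$, so Lemma 4.3 gives the bounds.

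(ii) Let $\xi\in\mathcal U_j$. The points with $|\tau-\tau(\xi)|\le\frac12$ and $\|n\|\le(j+\frac12)\theta r(\tau)$ form a compact subset of $\mathcal U$. In this subset, $\tau$ and $\|n\|/r(\tau)$ change at rate at most $C/r(\tau(\xi))$. A segment from $\xi$ can leave it only after $\tau$ has changed by $1/2$ or $\|n\|/r$ has changed by $\theta/2$. This requires length at least $c\,r(\tau(\xi))$.

(iii) Let $\varphi$ be $\Lambda(\tau(\cdot))$ or $\|n(\cdot)\|^2$. By (i), on $\mathcal U$ we have $\varphi=\mathcal O(1)$, $\nabla\varphi=\mathcal O(r)$, and $\nabla^2\varphi=\mathcal O(1)$. Take $\xi,\xi'\in\mathcal U_2$ with $\tau(\xi)\le\tau(\xi')$, and put $d=\|\xi-\xi'\|$.

If $d\le c\,r(\tau(\xi))$, the segment between them lies in $\mathcal U$. Taylor's theorem gives the inequalities of Lemma A.1 in both orders.

Otherwise, $r\le Cd$ at both points. Both gradients are then $\mathcal O(d)$, and the corresponding points of $\Gamma$ are $\mathcal O(d)$ apart. The two values of $\varphi$ differ by $\mathcal O(d^2)$, by (4) for the first function and by $\|n\|\le2\theta r$ for the second. Lemma A.1 now applies with $E=\mathcal U_2$. ∎

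**Choice of constants.** We first choose $K$ as in the proof of Lemma 4.6(ii), in terms of $M$ and the constants of Lemma 4.4. Next, we choose $M_1$ so that
$$E(q,\xi):=\sum_iw_i'(q)h_i(\xi)+2M_1q\ge1\quad\text{on }\mathcal Q\cap\{q\ge1\}.$$
We then choose $M_2\ge1+\sup_{\mathcal Q}E$, and finally $\lambda_0$. All choices can be made uniformly over profiles. The following properties hold on $\mathcal Q$.

- **(P1)** $\partial_qH_0\ge1$ if $1\le q\le2$, or if $q\ge1$ and $\|\xi\|\le\theta/4$.
- **(P2)** $\partial_qH_0\le-1$ if $5/2\le q\le4$ and $\|\xi\|\ge\theta/2$.
- **(P3)** $\langle\nabla_\xi H_0,\xi\rangle\ge2\|\xi\|^2$ if $q\ge4$, or if $q\ge2$ and $\|\xi\|\le\theta/2$.

The first two follow from $\partial_qH_0=E+M_2g'\beta$. For the third, note that $w_1=0$ for $q\ge2$ and $w_3=1$ for $q\ge4$. Also, $g\ge0$ and $\beta$ is radially nondecreasing. On $\{\|\xi\|\le\theta\}$, we have $\xi=(\tau,0)+n$ and $h_2=\tau^2+K\|n\|^2$, so $\langle\nabla h_2,\xi\rangle\ge2\|\xi\|^2$.

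**Proof of Lemma 4.5.** By Lemma 4.4(i), on $\mathcal U$ we have $R=\mathcal O(r^2)$, $\nabla R=\mathcal O(r)$, and $\nabla^2R=\mathcal O(1)$. The support of $R$ lies in $\mathcal U$, except for the point $\lim_{\tau\to\infty}\Gamma(\tau)$. So $R$ is smooth with bounded Hessian away from that point, and both $R$ and $\nabla R$ tend to zero there. Hence $\|R\|_{1,1}\le C$. Lemma 4.4(iii) then gives $\|H_e\|_{1,1}\le C$.

In three cases, a feasible direction decreases $H_0$ at a constant rate.

- If $1\le q\le2$, or if $q\ge2$ and $\|\xi\|\le\theta/4$, decrease $q$ and use (P1).
- If $5/2\le q\le4$ and $\|\xi\|\ge\theta/2$, increase $q$ and use (P2).
- If $q\ge2$ and $\theta/4\le\|\xi\|\le\theta/2$, or if $q\ge4$ and $\|\xi\|\ge\theta/4$, move $\xi$ toward zero and use (P3).

These cases cover all points with $q\ge5/2$. It remains to treat $\xi\in\mathcal U_2$ when $q\le1$, or when $2\le q\le5/2$ and $\|\xi\|\ge\theta/2$. All directions in $\xi$ are feasible there, and $\nabla_\xi H_0$ equals, respectively,
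$$-r^2\nabla\tau+2Kn\qquad\text{or}\qquad2\Lambda r^2\nabla\tau+2Kn .$$
The summands are orthogonal. The first vector thus has norm at least $\sqrt{c_0}\,r$. So does the second when $\tau\ge1$, because then $\Lambda\ge1$. When $\tau\le1$, the curve is straight and the second vector has norm at least $2\|\xi\|\ge\theta$. ∎

**Proof of Lemma 4.6.** (i) The gradients are bounded, so the step has length $\mathcal O(\lambda)$. For small $\lambda_0$, this proves the first claim, and also the second when $q>4$. When $3\le q\le4$, use (P2) and $\partial_qH_1=\partial_qH_0$.

(ii) If $\|\xi\|\le\theta/2$, the claim follows from (i), since $\tau$ is the first coordinate on the ball of radius $\theta$. Otherwise $\nabla\beta=0$ and $w_3=0$, so
$$\nabla_\xi H_e=D\,\nabla\tau+2Kn,\qquad D=(-w_1+2w_2\Lambda)\,r^2+eB'(\tau).$$
Here $|D|\le C(1+M)r^2$, with $C$ independent of $K$. The step in $\xi$ has length $\mathcal O(\lambda r)$, so for small $\lambda_0$ it stays in the ball of Lemma 4.4(ii). Taylor's theorem and $\nabla\tau\perp n$ give
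$$\tau(\xi')-\tau(\xi)=-\lambda D\|\nabla\tau\|^2+\mathcal O(\lambda^2).\tag{9}$$
For small $\lambda_0$, this has absolute value at most $1/24$.

The constraint $\tau(\xi')\ge-1$ could therefore fail only when $\tau(\xi)\in[-1,-\frac12]$. There $\tau$ is the first coordinate and $D=-w_1+2w_2\tau\le-1$, so $\tau$ does not decrease.

It remains to show that $Z=\|n\|^2-\theta^2r(\tau)^2$ stays nonpositive. We have $\nabla Z=\mathcal O(r)$ and $\nabla^2Z=\mathcal O(1)$. If $\|n\|\le\theta r/2$, then $Z(\xi)\le-\frac34\theta^2r^2$, and the step changes $Z$ by $\mathcal O(\lambda r^2)$. If $\|n\|>\theta r/2$, then
$$\langle\nabla Z,\nabla_\xi H_e\rangle=4K\|n\|^2-2\theta^2rr'D\|\nabla\tau\|^2\ge\big(K-C(1+M)\big)\theta^2r^2,$$
again with $C$ independent of $K$. Choose $K\ge1+C(1+M)$. Then
$$Z(\xi')\le Z(\xi)-\lambda\theta^2r^2+\mathcal O(\lambda^2r^2).$$
In both cases, $Z(\xi')\le0$ for small $\lambda_0$.

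(iii) Here $\tau\ge2$, so $\|\xi\|>\theta$ and (9) applies. Take $\lambda_0$ small enough that its remainder is at most $\lambda$. Since $|-w_1+2w_2\Lambda|\le16$, the increase for $e=0$ is at most $(16C_0+1)\lambda=C_1\lambda$.

For $e=1$, we use $\cos2\pi\tau\ge\frac12$ and $r'\le0$ to obtain
$$B'(\tau)=2\pi Mr^2\cos2\pi\tau+2Mrr'(\sin2\pi\tau-2)\ge Mr^2 .$$
The increase is therefore at most $C_1\lambda-Mc_0\lambda=-6C_1\lambda$. ∎
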